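# A Leave-One-Patient-Out Proof of Asymptotic Normality for IPCW-adjusted Win Statistics with Equivalence Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Win statistics summarize a treatment effect over several prioritized time-to-event endpoints. Cui, Huang, Dong, Uozumi and Tian estimated the underlying win probabilities by inverse-probability-of-censoring weighting (IPCW), with equivalence margins defining ties. Their inference rests on a U-statistic expansion, a normal limit and a consistent variance estimator. We give a short, self-contained proof of all three in their setting: a fixed horizon at which patients remain at risk, a common independent censoring time that is continuous up to the horizon, and group sizes with a positive finite limiting ratio. The proof computes the effect of deleting one patient and sums this effect over sample sizes. It needs no asymptotic representation of the Kaplan–Meier estimator, no counting-process calculus and no rate of convergence for the estimated weights.

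**Keywords:** win ratio, equivalence margin, right-censoring, jackknife.

## 1 Introduction

A clinical trial often records several event times of unequal importance, such as the times to death and to disease progression. Win statistics compare a treated patient with a control patient on these endpoints in order of priority. If $\pi_t$ and $\pi_c$ are the probabilities that the treated patient and the control patient win, the usual summaries are:

- the win ratio $\pi_t/\pi_c$ [1];
- the net benefit $\pi_t-\pi_c$ [2];
- the win odds $(1+\pi_t-\pi_c)/(1-\pi_t+\pi_c)$ [3].

Censoring hides the result of some comparisons, and Dong et al. [4] introduced IPCW to correct for this. Cui et al. [5] constructed IPCW estimators of $(\pi_t,\pi_c)$ for any number of endpoints, with differences below a chosen margin counted as ties. Their main result, in Section 3 of [5], is that these estimators have a two-sample U-statistic expansion and a normal limit whose covariance can be estimated consistently. For zero margins, Fang and Li [6] have since used additional modeling to recover information from partly observed pairs.

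The proof in [5] has three steps. First, it imports a uniform i.i.d. representation of the Kaplan–Meier estimator [7]. Second, it substitutes this representation into a Taylor expansion of the weights. Lastly, it reduces the resulting triple sums to double sums by replacing inner averages with conditional expectations. The error bound for the last step and the consistency of the variance estimator are stated without proof. Related results have been proved with U-statistic approximations [8], counting-process martingales [9, 10], or differentiability in function spaces [11, 12]. All of these arguments control the sampling error of the Kaplan–Meier estimator or its weights at the root-$n$ scale.

In this paper, we prove the result of [5], under conditions (A) and (B) of Section 2, without any of the three steps. Let $R$ be the estimation error minus the proposed U-statistic. Deleting patient $i$ from a group of size $n$ lowers each risk set by at most one. A direct calculation then shows that $R$ changes by $r_i/n+O(n^{-2})$, where the $r_i$ sum to zero and are small as soon as the weights are consistent. The zero sum makes the leading changes at different sample sizes orthogonal, so their total has variance $o(\sum_{a>n}a^{-2})=o(1/n)$. Thus consistency, which is needed for variance estimation anyway, already gives the expansion. The only limit theorems used are the laws of large numbers, the Glivenko–Cantelli theorem and the i.i.d. central limit theorem.

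The devices have classical sources. Deleting one observation is the jackknife, whose infinitesimal form is due to Jaeckel [13] and which Stute [14] studied for Kaplan–Meier integrals. Orthogonality across sample sizes is the reverse-martingale idea, used for U-statistics by Loynes [15], for the jackknife by Sen [16], and in supermartingale form for the Kaplan–Meier strong law by Stute and Wang [17]. Efron and Stein [18] bound variances by one-observation changes, and Jourdain and Tse [19] use forward telescoping to prove central limit theorems for nonlinear functionals. Our contribution is to apply deletion and reverse telescoping directly to the remainder $R$.

Section 2 defines the estimators, Section 3 states the theorem, and Section 4 discusses its scope. The complete proof is in Sections S1–S3.

## 2 IPCW-adjusted Estimators of Win Probabilities

Unprimed symbols refer to the treatment group and primed symbols to the control group. The groups are independent i.i.d. samples of sizes $n$ and $m$, and $N=n+m$. A patient has nonnegative event times $T_1,\dots,T_L$, in decreasing priority, and one nonnegative censoring time $C$.

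Fix a horizon $\tau>0$ and margins $\zeta_1,\dots,\zeta_L\ge0$. With $U_l=T_l\wedge\tau$ and $d_l=U_l-U_l'$, the win probability for treatment is
$$
\pi_t=\sum_{l=1}^L P\big(d_l>\zeta_l,\ |d_k|\le\zeta_k\text{ for all }k<l\big).
$$
Exchanging the groups gives $\pi_c$.

The observed record $O$ consists of $X_l=U_l\wedge C$ and $\delta_l=I(U_l\le C)$ for $l\le L$. With $D=\max_lU_l$, it determines
$$
Z=\max_lX_l=D\wedge C,\qquad \Delta=1-\prod_l\delta_l=I(C<D).
$$
Let $G(v)=P(C>v)$ and $y(v)=P(Z\ge v)$. We assume the following in each group.

**(A)** $C$ is independent of $(T_1,\dots,T_L)$ and has no atom in $[0,\tau]$.

**(B)** $y(\tau)>0$.

**Remark 1** Both conditions are part of the setting of [5]. There, censoring is independent (Section 2) and has a hazard function (Section S2), and a positive proportion of each group is at risk at $\tau$ (Remark 1).

By (A), almost surely no censoring time in $[0,\tau]$ equals another censoring time, or one of the numbers $U_k$, $U_k\pm\zeta_k$ of any patient in either group. We discard the exceptional null set. Indexing $Z$ and $\Delta$ by patient, the Kaplan–Meier estimator of $G$ is
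$$
\widehat G(v)=\prod_{k:\ \Delta_k=1,\ Z_k\le v}\Big(1-\frac1{Y_k}\Big),\qquad Y_k=n\widehat y(Z_k),\qquad \widehat y(v)=\frac1n\sum_{i=1}^nI(Z_i\ge v).
$$

A single formula handles zero and positive margins. Let $\succ_1$ mean $>$ and let $\succ_{-1}$ mean $\ge$, so that
$$
I(|d|\le\zeta)=\sum_{s=\pm1}(-s)\,I(d\succ_s s\zeta). \tag{1}
$$
For each $l\le L$ and each choice of signs $s_1,\dots,s_l$ with $s_l=1$, define three functions of a pair $(O,O')$:
$$
\begin{gathered}
f=\prod_{k<l}(-s_k)\prod_{k\le l}\delta_k'\,I(X_k\succ_{s_k}X_k'+s_k\zeta_k),\\
g=\max_{k\le l}(X_k'+s_k\zeta_k),\qquad g'=\max_{k\le l}X_k'.
\end{gathered} \tag{2}
$$
Where $f=0$, reset $g=g'=0$. Then $|f|\le1$ and $g,g'\in[0,\tau]$. With subscripts $ij$ denoting evaluation at $(O_i,O_j')$, put
$$
\widehat W_{ij}=\frac{f_{ij}}{\widehat G(g_{ij})\,\widehat G'(g_{ij}')},\qquad \widehat\theta=\frac1{nm}\sum_{i,j}\widehat W_{ij}. \tag{3}
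$$
The estimator $\widehat\pi_t$ is the sum of these $2^L-1$ terms $\widehat\theta$. Exchanging the groups gives $\widehat\pi_c$, again a sum of terms of the form (3).

**Remark 2** The formulas of [5] tacitly take the event times to be continuous. In that case they agree almost surely with the formula above, because $X_k$ has no atom below $\tau$.

- For positive margins, $P(X_k=X_k'-\zeta_k)=0$, so $\ge$ may be replaced by $>$. This gives Section 2.2 of [5], with the fixed sign placed last as in the three-endpoint example of its supplement.
- For zero margins, the weights do not depend on the signs. Summing over signs gives $\prod_{k<l}I(X_k=X_k')$, and each equality forces $X_k=X_k'=\tau$. This gives Section 2.1 of [5].

With (2), no continuity of the event times is needed.

## 3 Inference Based on the IPCW-adjusted Estimators

We first write down the kernel of the expansion. For $q=1,2$ and $v\in[0,\tau]$, let
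$$
A_q(v)=E\,\frac{\Delta I(Z\le v)}{y(Z)^q},\qquad \psi_i(v)=\frac{\Delta_iI(Z_i\le v)}{y(Z_i)}-A_2(v\wedge Z_i).
$$
Define $\widehat A_q$ and $\widehat\psi_i$ by replacing $E$ with the sample average and $y$ with $\widehat y$.

For a term (3), let $W_{ij}=f_{ij}/\{G(g_{ij})G'(g_{ij}')\}$ and $\theta=EW_{11}$. With the index $0$ denoting an independent new patient, set
$$
\begin{aligned}
\xi_{ij}&=W_{ij}-\theta+E\{W_{0j}\psi_i(g_{0j})\mid O_i,O_j'\}+E\{W_{i0}\psi_j'(g_{i0}')\mid O_i,O_j'\},\\
\widehat\xi_{ij}&=\widehat W_{ij}-\widehat\theta+\frac1n\sum_{k=1}^n\widehat W_{kj}\widehat\psi_i(g_{kj})+\frac1m\sum_{k=1}^m\widehat W_{ik}\widehat\psi_j'(g_{ik}').
\end{aligned}
$$
Let $\Xi_{ij}\in\mathbb R^2$ have as coordinates the sums of $\xi_{ij}$ over the terms of $\widehat\pi_t$ and of $\widehat\pi_c$, and define $\widehat\Xi_{ij}$ likewise. The variance estimator is
$$
\widehat\Sigma=\frac{N}{n^2m(m-1)}\sum_i\sum_{j\ne k}\widehat\Xi_{ij}\widehat\Xi_{ik}^{\top}+\frac{N}{n(n-1)m^2}\sum_{i\ne k}\sum_j\widehat\Xi_{ij}\widehat\Xi_{kj}^{\top}.
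$$

**Remark 3** In counting-process notation, $\psi_i(v)=\int_0^v dM_i/y$, where $M_i$ is the censoring martingale. Thus $\Xi_{ij}$ is the kernel $(K^A_{ij},L^A_{ij})^\top$ of [5]. Whether the integral includes its upper endpoint matters only on the discarded null set. In estimating $M_i$, [5] uses the cumulative hazard $-\log\widehat G$ where we use $\widehat A_1$. The theorem covers both choices.

**Theorem.** *Fix $L$, $\tau$ and $\zeta_1,\dots,\zeta_L\ge0$. Assume (A) and (B) in both groups, and let $n,m\to\infty$ with $n/N\to p\in(0,1)$. Write $\pi=(\pi_t,\pi_c)^\top$ and $\widehat\pi=(\widehat\pi_t,\widehat\pi_c)^\top$. Then $\widehat\pi\to\pi$ in probability, and*
$$
\sqrt N(\widehat\pi-\pi)=\frac{\sqrt N}{nm}\sum_{i,j}\Xi_{ij}+o_P(1)\ \xrightarrow{\ d\ }\ \mathcal N(0,\Sigma), \tag{4}
$$
*where*
$$
\Sigma=\frac{E(\Xi_{11}\Xi_{12}^\top)}{p}+\frac{E(\Xi_{11}\Xi_{21}^\top)}{1-p}.
$$
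*Moreover, for either choice in Remark 3, $\widehat\Xi_{ij}-\Xi_{ij}\to0$ for each fixed $(i,j)$ and $\widehat\Sigma\to\Sigma$, both in probability.*

Wald tests and confidence intervals follow by the delta method. If $F$ is continuously differentiable near $\pi$ and $\nabla F(\pi)^\top\Sigma\,\nabla F(\pi)>0$, then
$$
\frac{\sqrt N\{F(\widehat\pi)-F(\pi)\}}{\{\nabla F(\widehat\pi)^\top\widehat\Sigma\,\nabla F(\widehat\pi)\}^{1/2}}\ \xrightarrow{\ d\ }\ \mathcal N(0,1).
$$
The smoothness condition holds for the net benefit, for the log win ratio when $\pi_t,\pi_c>0$, and for the log win odds when $|\pi_t-\pi_c|<1$.

## 4 Discussion

The proof rests on one observation. The row and column means of the estimated kernel, which [5] uses for variance estimation, are also the rescaled effects of deleting a patient, up to a negligible error. Consistency of that kernel therefore gives both the expansion and the validity of its variance estimator.

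The priority rule and the margins enter only in identifying the limit of $\widehat\pi$. The rest of the argument applies to any finite sum of terms (3) with $f$ bounded and $g,g'\in[0,\tau]$, centered at the sum of the corresponding $\theta$. As in the derivations of [5], the horizon is fixed. We do not treat the data-driven horizon mentioned in its Remark 1.

## Supplementary Material

Fix one term (3), and regard each sample as the beginning of an infinite i.i.d. sequence. A dot in place of an index denotes the average over that index. Statements about the treatment group also hold for the control group.

Let $\kappa=\min\{y(\tau),y'(\tau)\}/2$ and
$$
B=B_{n,m}=\{\widehat y(\tau)\ge\kappa,\ \widehat y'(\tau)\ge\kappa\}.
$$
By the strong law, almost surely $B_{n,m}$ holds for all large $n$ and $m$, so the estimators may be defined arbitrarily off $B$. We take $n,m\ge4/\kappa$. Each $O(\cdot)$ bound on a random quantity holds on $B$, with a nonrandom constant that does not depend on the sample sizes, the patients or $v\in[0,\tau]$.

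Bounded averages over pairs or triples of patients obey the weak law of large numbers. Indeed, terms with no patient in common are independent, so such an average has variance $O(1/n+1/m)$.

### S1 Consistency of the estimators and of the kernel

We first identify the means. Let $f^\circ,g^\circ,g'^\circ$ be given by (2) with $U,U'$ in place of $X,X'$ and every $\delta_k'=1$. Then
$$
f=f^\circ I(C>g^\circ)I(C'>g'^\circ),
$$
and $(g,g')=(g^\circ,g'^\circ)$ when $f\neq0$. By (A), the conditional mean of $W_{11}$ given the event times is $f^\circ$. By (1), the $f^\circ$ sum to the indicator that the treated patient wins. Hence the $\theta$ belonging to $\widehat\pi_t$ sum to $\pi_t$, and likewise for $\pi_c$.

Next, $A_2(v\wedge Z)=\int_{[0,v]}I(Z\ge u)\,dA_2(u)$ has mean $\int_{[0,v]}y\,dA_2=A_1(v)$. Therefore $E\psi_i(v)=0$. The same calculation under the empirical distribution gives $\sum_i\widehat\psi_i(v)=0$. Consequently,
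$$
E\xi_{ij}=0,\qquad \widehat\xi_{\cdot\cdot}=0,\qquad \widehat\xi_{i\cdot}=\widehat W_{i\cdot}-\widehat\theta+\frac1{nm}\sum_{k,j}\widehat W_{kj}\widehat\psi_i(g_{kj}). \tag{5}
$$

Finally, let $h(x)=-\log(1-1/x)=x^{-1}+O(x^{-2})$. Every $Y_k$ is at least $\kappa n$ on $B$, so
$$
-\log\widehat G(v)=\sum_k\Delta_kI(Z_k\le v)\,h(Y_k)=\widehat A_1(v)+O(1/n). \tag{6}
$$
Since $\widehat A_q\le\kappa^{-q}$ on $B$, the quantities $\widehat W$, $\widehat\psi$ and $\widehat\xi$ are all $O(1)$. Their population versions are bounded because $G(\tau)\ge y(\tau)>0$.

**Lemma 1.** *As $n,m\to\infty$, we have $\widehat\theta\to\theta$ in probability and*
$$
\varepsilon_{n,m}:=E\{I_B(\widehat\xi_{11}-\xi_{11})^2\}\to0.
$$

*Proof.* By the Glivenko–Cantelli theorem, $\widehat y\to y$ uniformly, almost surely. Replacing $\widehat y$ by $y$ in $\widehat A_q$ therefore changes it by $o(1)$ uniformly. The resulting function is nondecreasing and, by the strong law, converges to the continuous function $A_q$. This convergence is therefore uniform on $[0,\tau]$. Thus $\widehat A_q\to A_q$ and $\widehat\psi_i\to\psi_i$ uniformly.

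By (A), on $[0,\tau]$,
$$
P(\Delta=1,Z\in du)=-P(D\ge u)\,dG(u),\qquad y(u)=P(D\ge u)G(u).
$$
Hence $A_1=-\log G$, and (6) gives $\widehat G\to G$ uniformly.

In $\widehat\theta$ and $\widehat\xi_{11}$ we may now replace $\widehat W,\widehat\psi,\widehat\psi'$ by $W,\psi,\psi'$ at a cost of $o(1)$. The average $W_{\cdot\cdot}$ tends to $\theta$ in probability. The two single averages in $\widehat\xi_{11}$ tend to the conditional expectations in $\xi_{11}$, by the law of large numbers given $(O_1,O_1')$. Bounded convergence finishes the proof. ∎

### S2 First order representation by deleting one patient

A superscript $-i$ means that treated patient $i$ has been deleted. For bounded numbers $x_1,\dots,x_n$, we have
$$
x_\cdot-\frac1{n-1}\sum_{k\ne i}x_k=\frac{x_i-x_\cdot}{n}+O(n^{-2}). \tag{7}
$$
The next lemma is the analogue of (7) for the IPCW estimator.

**Lemma 2.** *On $B$, $\ \widehat\theta-\widehat\theta^{-i}=\widehat\xi_{i\cdot}/n+O(n^{-2})$.*

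*Proof.* Deleting patient $i$ removes the $i$th summand in (6), and lowers each other $Y_k$ by one exactly when $Z_k\le Z_i$. Since $h(x-1)-h(x)=x^{-2}+O(x^{-3})$,
$$
\log\frac{\widehat G^{-i}(v)}{\widehat G(v)}=\frac{\Delta_iI(Z_i\le v)}{Y_i}-\sum_k\frac{\Delta_kI(Z_k\le v\wedge Z_i)}{Y_k^2}+O(n^{-2})=\frac{\widehat\psi_i(v)}n+O(n^{-2}).
$$
Here including $k=i$ in the sum costs only $O(n^{-2})$. The estimator $\widehat G'$ is unchanged, so for $k\ne i$,
$$
\widehat W_{kj}^{-i}=\widehat W_{kj}-\frac1n\widehat W_{kj}\widehat\psi_i(g_{kj})+O(n^{-2}).
$$
Average over $k\ne i$ and $j$, apply (7), and compare with the last formula in (5). ∎

**Lemma 3.** *Let $R_{n,m}=\widehat\theta-\theta-\xi_{\cdot\cdot}$ and $\rho=(1/n+1/m)^{1/2}$. Then $R_{n,m}=o_P(\rho)$ as $n,m\to\infty$.*

*Proof.* By Lemma 1 and $E\xi_{ij}=0$, we know that $R_{n,m}\to0$ in probability. Put $e_{ij}=\widehat\xi_{ij}-\xi_{ij}$ and $r_i=I_B(e_{i\cdot}-e_{\cdot\cdot})$. By Jensen's inequality and exchangeability,
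$$
\sum_{i=1}^n r_i=0,\qquad Er_n^2=E\,\frac1n\sum_ir_i^2\le E\,\frac{I_B}{nm}\sum_{i,j}e_{ij}^2=\varepsilon_{n,m}. \tag{8}
$$
Subtract (7), with $x_k=\xi_{k\cdot}$, from Lemma 2. Since $\widehat\xi_{\cdot\cdot}=0$, this gives
$$
R_{n,m}-R_{n-1,m}=V_{n,m}+O(n^{-2}),\qquad V_{n,m}=r_n/n.
$$
In the same way, $R_{n,m}-R_{n,m-1}=V'_{n,m}+O(m^{-2})$, where $V'_{n,m}$ uses column means.

Now add $J$ treated patients and then $J$ control patients, one at a time. On $B^*=\bigcap_{a\ge n,\,b\ge m}B_{a,b}$, telescoping gives, uniformly in $J$,
$$
R_{n,m}=R_{n+J,m+J}-S_J+O(\rho^2),\qquad S_J=\sum_{a=n+1}^{n+J}V_{a,m}+\sum_{b=m+1}^{m+J}V'_{n+J,b}. \tag{9}
$$

The summands of $S_J$ are orthogonal. Indeed, any summand $H$ that comes after $V_{a,m}$ is symmetric in $O_1,\dots,O_a$. With the $r_i$ computed at sizes $(a,m)$, exchangeability and (8) give
$$
E(r_aH)=\frac1a\sum_{i=1}^aE(r_iH)=0.
$$
The same argument in the control group applies to $V'_{n+J,b}$. Hence, with $\bar\varepsilon=\sup_{a\ge n,\,b\ge m}\varepsilon_{a,b}$,
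$$
ES_J^2\le\bar\varepsilon\Big(\sum_{a>n}a^{-2}+\sum_{b>m}b^{-2}\Big)\le\bar\varepsilon\rho^2.
$$

Fix $\eta>0$, and take $n,m$ so large that the $O(\rho^2)$ term in (9) is at most $\eta\rho$ in absolute value. By Chebyshev's inequality,
$$
P(|R_{n,m}|>3\eta\rho)\le P(|R_{n+J,m+J}|>\eta\rho)+\bar\varepsilon/\eta^2+1-P(B^*).
$$
Letting $J\to\infty$ removes the first term. Then let $n,m\to\infty$, so that $\bar\varepsilon\to0$ by Lemma 1 and $P(B^*)\to1$ by the strong law. ∎

### S3 Normal limit and variance estimation

*Proof of the Theorem.* Sum Lemmas 1 and 3 over the finitely many terms. Since $\sqrt N\rho$ is bounded, this proves consistency of $\widehat\pi$ and $\widehat\Xi_{ij}$, as well as the equality in (4).

For the normal limit we use Hoeffding's projection [20]. Let $\phi_i=E(\Xi_{ij}\mid O_i)$ and $\phi_j'=E(\Xi_{ij}\mid O_j')$, which have mean zero. The bounded vectors $\Xi_{ij}-\phi_i-\phi_j'$ have conditional mean zero given either patient, so they are uncorrelated for distinct pairs. Thus
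$$
\Xi_{\cdot\cdot}=\phi_\cdot+\phi'_\cdot+O_P\{(nm)^{-1/2}\}.
$$
We have $E(\phi_1\phi_1^\top)=E(\Xi_{11}\Xi_{12}^\top)$ and $E(\phi_1'\phi_1'^\top)=E(\Xi_{11}\Xi_{21}^\top)$. The central limit theorem for the two independent means therefore gives the limit in (4).

For the variance estimator, boundedness and Lemma 1 show that each product $\widehat\Xi_{ij}\widehat\Xi_{ik}^\top$ differs on $B$ from $\Xi_{ij}\Xi_{ik}^\top$ by $o(1)$ in $L^1$. By exchangeability this is uniform in the indices, and the same holds for $\widehat\Xi_{ij}\widehat\Xi_{kj}^\top$. We may therefore remove the hats in $\widehat\Sigma$ at a cost of $o_P(1)$. What remains is $N/n$ times one bounded average over triples plus $N/m$ times another, and this tends to $\Sigma$ in probability.

Finally, using $-\log\widehat G$ as in Remark 3 replaces each jump $1/\{Y_k\widehat y(Z_k)\}$ of $\widehat A_2$ by $h(Y_k)/\widehat y(Z_k)$. There are at most $n$ jumps, and each changes by $O(n^{-2})$. Hence $\widehat\Xi_{ij}$ and $\widehat\Sigma$ change by $O(1/n+1/m)$, and both remain consistent. ∎
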